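# Asymptotic normality of trimmed estimators in general functional spaces, for almost every cut-off

Claude

*Autonomous unpublished manuscript*

## Abstract

This article derives the limit distribution of depth-trimmed averages in general sample spaces. If the sample depth has a linear expansion at each single point, with mean squared error of order $1/n$, then the trimmed average of any square-integrable function is root-$n$ asymptotically normal for almost every depth level. No entropy condition or uniform convergence is needed, and for band depths the result holds under every distribution. Trimming a fixed proportion is covered, for almost every proportion, when the depth has a density.

We prove the same for Gervini's interdistance radii, for almost all tuning parameters and without moment conditions. The required density exists for finite-variance processes whose scores have conditional densities and whose Mahalanobis distance is infinite. On the real line, in contrast, the estimator can be inconsistent on an open set of parameters. If three scores are independent, symmetric and smoothly unimodal, there are no exceptional parameters. For linear depths with a square-integrable density and bounded functions, we also bound the remainder, averaged over levels and sample sizes, independently of the dimension.

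*Key Words:* Central limit theorem; Data depth; Influence function; Principal components; Robust statistics.

## 1 Introduction

A common way to protect an analysis of curves or surfaces from outliers is to rank the observations by depth, discard the least deep, and average the rest. Fraiman and Muniz (2001), Cuevas et al. (2007) and López-Pintado and Romo (2009) define trimmed means in this way. Gervini (2010) ranks each observation by the radius of the smallest ball around it that contains a proportion $\alpha$ of the sample. This gives a trimmed mean, covariance and principal components in any Hilbert space. He derives their breakdown points and population versions, and leaves their large sample behavior open.

Standard errors and confidence regions require a limit distribution. In $\mathbb{R}^p$ one is available for several depths, under regularity conditions (Dümbgen 1992; Zuo 2006; Massé 2009). For depth-trimmed means in infinite dimensional spaces we know only of consistency results, such as that of Fraiman and Muniz (2001).

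The usual argument has two parts. The sample depth is shown to converge weakly as a process, and the trimmed average is then differentiated along a regular depth contour. Related arguments appear in the theory of pseudo-observations (Barbe et al. 1996; Van der Vaart and Wellner 2007) and of sorted effects (Chernozhukov et al. 2018). The boundary term in our influence function has the form found in that literature. Neither part carries over well to functional spaces. Sample depths may fail even to be uniformly consistent (Gijbels and Nagy 2015), and there is no Lebesgue density to integrate over a contour.

In this article we show that both parts can be avoided. Only about $\sqrt n$ observations are close enough to the cut-off to be misplaced, so a law of large numbers for those observations is all that is needed. They can be divided into finitely many groups within which the depth errors are nearly equal. Each group poses a one-dimensional counting problem, which Lebesgue's differentiation theorem solves at almost every cut-off. Thus an expansion of the sample depth at *one point at a time* is enough.

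To trim a fixed proportion of the data we also need the depth, or the radius, to have a density. For the radii, infinite dimensionality helps. We show that, up to null sets, a critical point of the radius is at finite Mahalanobis distance from the mean. For typical functional data that distance is almost surely infinite, so critical points do not occur.

The estimators are defined in Section 2. General depths are treated in Section 3 and the radii in Section 4, where we also show that the exceptional parameters and the density condition cannot be dispensed with. Section 5 gives a dimension-free bound, and Section 6 gives applications. Proofs are in the Appendix.

## 2 Trimmed averages: definition

Let $X,X_1,X_2,\ldots$ be independent with distribution $P$ on a complete separable metric space $(S,d)$. Let $P_n$ be the empirical distribution. We write $\nu(f)=\int f\,d\nu$ and $\mathbb G_nf=\sqrt n\{P_n(f)-P(f)\}$. Given a measurable function $h$ from $S$ into a separable Hilbert space, a trimmed average is

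$$\hat\theta=\frac{\sum_{i=1}^n w_ih(X_i)}{\sum_{i=1}^n w_i}.$$

The weights come from a depth or from the radii.

A depth is a measurable function $D:S\to\mathbb R$. The sample depth $\hat D_i$ is a measurable function of $X_i$ and the unordered sample. *Level trimming* takes $w_i=\mathbb I\{\hat D_i\ge\alpha\}$. *Rank trimming*, with proportion $\beta\in(0,1)$, gives weight one to depths above the $\lceil(1-\beta)n\rceil$th largest and weight zero to depths below it. Depths equal to it may get any weights in $[0,1]$. The population region is $R=\{D\ge\alpha\}$.

For the radii, let $B(x,t)$ be the closed ball, let $F(x,t)=P\{B(x,t)\}$, and for $\alpha\in(0,1)$ let

$$r_\alpha(x)=\min\{t:F(x,t)\ge\alpha\}.$$

The sample radius $\hat r_i$ is defined in the same way from $X_i$ and $P_n$. Level trimming takes $w_i=\mathbb I\{\hat r_i\le t\}$, and rank trimming cuts at the $\lceil(1-\beta)n\rceil$th smallest radius. The latter is Gervini's hard-rejection rule. The population region is $R=\{r_\alpha\le t\}=\{F(\cdot,t)\ge\alpha\}$.

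In all cases the target is $\theta=E\{h(X)\mid X\in R\}$. For rank trimming, the population cut-off is chosen so that $P(R)=1-\beta$. Our limit theorems have the form

$$\sqrt n(\hat\theta-\theta)=\mathbb G_nI+o_P(1),\tag{1}$$

$$I(y)=\frac1{P(R)}\left[\{h(y)-c\}\mathbb I_R(y)+\int\{h(x)-c\}\,\psi(x,y)\,a(dx)\right].\tag{2}$$

Here $c=\theta$ for level trimming and $c=b(h)/b(1)$ for rank trimming. The bounded function $\psi(x,y)$ is the influence of $y$ on the depth of $x$. The finite measures $a$ and $b$ describe the mass at the edge of $R$. In each theorem $E\|I(X)\|^2<\infty$, so (1) implies that $\sqrt n(\hat\theta-\theta)$ has a centered Gaussian limit with the covariance of $I(X)$.

## 3 Large sample properties: general depths

We make two assumptions, each for $P$-almost every $x$.

* **(D1)** $nE[\{\hat D_1-D(x)\}^2\mid X_1=x]\le C$, with $C$ free of $x$ and $n$.
* **(D2)** Given $X_1=x$, $\sqrt n\{\hat D_1-D(x)\}-\mathbb G_n\psi(x,\cdot)\to0$ in probability, where $\psi$ is bounded and measurable on $S\times S$.

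The convergence in (D2) need not be uniform in $x$. Let $p$ be the density of the absolutely continuous part of the distribution of $D(X)$. That part may be zero.

**Theorem 1** *Assume (D1), (D2) and $E\|h(X)\|^2<\infty$, and put*

$$a=b=p(\alpha)\,P\{X\in\cdot\mid D(X)=\alpha\}.$$

*Then (1) holds for level trimming at Lebesgue-almost every $\alpha$ with $P(R)>0$. If $D(X)$ has a density, then (1) holds for rank trimming at almost every $\beta$.*

The exceptional set may depend on $P$, $h$ and the depth. The region $R$ can be any measurable superlevel set, with no convexity or smoothness.

## 4 Large sample properties: interdistance radii

A sample radius is a quantile, and it need not satisfy (D1). What takes the place of (D1) is that $R$ is monotone in both $\alpha$ and $t$.

**Theorem 2** *Let $P$ be any distribution on $S$, and let $\psi(x,y)=\mathbb I\{d(x,y)\le t\}$. For almost every $(\alpha,t)$ there are finite measures $a$ and $b$, with bounded support, such that*

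$$a(\varphi)=-\frac{\partial}{\partial\alpha}\int_{\{r_\alpha\le t\}}\varphi\,dP,\qquad b(\varphi)=\frac{\partial}{\partial t}\int_{\{r_\alpha\le t\}}\varphi\,dP\tag{3}$$

*for all bounded Lipschitz $\varphi$. For every continuous $h$ that is bounded on bounded sets:*

*(a) (1) holds for level trimming at almost every $(\alpha,t)$ with $P(R)>0$;*

*(b) for almost every $\alpha$ such that $r_\alpha(X)$ has a density, (1) holds for rank trimming at almost every $\beta$.*

In the rest of this section $S$ is a separable Hilbert space $\mathcal H$. If $E\|X\|^2<\infty$, we have the Karhunen–Loève expansion

$$X=\mu+\sum_k\lambda_k^{1/2}Z_k\phi_k,$$

with orthonormal $\phi_k$, positive $\lambda_k$, and uncorrelated standardized scores $Z_k$. The squared Mahalanobis distance of $X$ from $\mu$ is $\sum_kZ_k^2$.

**Theorem 3** *Suppose that $E\|X\|^2<\infty$, that each $Z_k$ has a conditional density given the other scores, and that $\sum_kZ_k^2=\infty$ almost surely. Then $r_\alpha(X)$ has a density for almost every $\alpha$, so Theorem 2(b) applies for almost every $\alpha$.*

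The scores may be dependent, skewed or multimodal, and their densities need not be continuous. In particular, the theorem covers every infinite expansion with independent, identically distributed scores that have a density and finite variance.

Under a shape condition there are no exceptional parameters, and Gervini's soft-rejection weights can be included. These are $w_i=g\{\operatorname{rank}(\hat r_i)/n\}$, with ties broken arbitrarily. We write $g(v)=\gamma((v,1])$ for a nonzero finite measure $\gamma$ on $(0,1-\beta]$.

**Theorem 4** *Let $X=\mu+\xi_1\phi_1+\xi_2\phi_2+\xi_3\phi_3+Y$, where the $\phi_k$ are orthonormal, $Y$ is orthogonal to them, and $\xi_1,\xi_2,\xi_3,Y$ are independent. Suppose that each $\xi_k$ has an even continuous density, with a continuous negative derivative on $(0,\infty)$. Let $h$ be as in Theorem 2. Then (1) and (3) hold for rank trimming at every $\alpha,\beta\in(0,1)$.*

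*For soft-rejection weights, (1) holds with*

$$\theta=\frac{\int u\,\theta_u\,\gamma(du)}{\int u\,\gamma(du)},\qquad I=\frac{\int u\,I_u\,\gamma(du)}{\int u\,\gamma(du)},$$

*where $\theta_u$ and $I_u$ belong to the hard-rejection rule that retains a proportion $u$.*

The distribution of $Y$ is arbitrary, and normal, Student and Cauchy scores are all allowed. The next result shows that some restriction of this kind is needed.

**Proposition 1** *The rank-trimmed mean based on the radii does not converge in probability to a constant in either of these cases:*

*(a) $\alpha=1/2$, $\beta<1/2$ and $X=\xi\phi_1+\sum_{k\ge2}2^{-k}U_k\phi_k$, where the variables are independent, $\xi$ is uniform on $\{1\le|u|\le1+\beta\}$, and the $U_k$ are uniform on $[-1,1]$;*

*(b) $\alpha<\beta$ and $X$ is uniform on $[0,1]$.*

The process in (a) satisfies the assumptions of Theorem 3. So the exceptional set can contain $\alpha=1/2$, the value recommended for its breakdown point. The distribution in (b) satisfies all those assumptions except $\sum_kZ_k^2=\infty$.

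## 5 Finite sample properties: a dimension-free bound

The preceding results fix $P$, and the number of groups in their proofs can grow quickly with the dimension. The next bound does not involve the dimension at all.

Call a depth *linear* if $D(x)=P\{\psi(x,\cdot)\}$ and $\hat D_i=P_n\{\psi(X_i,\cdot)\}$, with $0\le\psi\le1$. Level trimming by the radii, at a fixed $t$, is of this type. Define

$$J_{n,\alpha}(y)=h(y)\mathbb I\{D(y)\ge\alpha\}+\sqrt n\,E\left[h(X)\psi(X,y)\,\mathbb I\{\sqrt n\,|D(X)-\alpha|\le1/2\}\right],$$

$$\mathcal R_n(\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\left[h(X_i)\mathbb I\{\hat D_i\ge\alpha\}-\int_{\{D\ge\alpha\}}h\,dP\right]-\mathbb G_nJ_{n,\alpha}.$$

This is the linearization error of the numerator of $\hat\theta$. Taking $h=1$ gives that of the denominator.

**Theorem 5** *There is an absolute constant $C$ with the following property. If the depth is linear, $\|h\|\le1$, and $D(X)$ has a square-integrable density $p$, then*

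$$\sum_{n=1}^\infty\frac1n\int E\|\mathcal R_n(\alpha)\|^2\,d\alpha\le C\int p^2.$$

Thus the integrated squared error, averaged over $n\le N$ with weights proportional to $1/n$, is at most $C\int p^2/\log N$. This holds even when the dimension exceeds $N$. It is a statement about averages, and does not give a rate at each sample size.

## 6 Applications

### 6.1 Depths for functional data

Suppose the sample depth of $x$ is a $U$- or $V$-statistic with a bounded kernel $k(x;y_1,\ldots,y_m)$, symmetric in the $y_j$. The terms that contain $X_1$ contribute $O(1/n)$. Hoeffding's decomposition then gives (D1) and (D2) under every $P$, with $\psi(x,y)=mEk(x;y,X_2,\ldots,X_m)$. The same is true of finite sums of such statistics. This covers the band and modified band depths of López-Pintado and Romo (2009), the modal depth with fixed bandwidth (Cuevas et al. 2007), and the simplicial depth.

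The depth of Fraiman and Muniz (2001) on $C[0,1]$ is $\int_0^1[1-|1/2-F_s\{x(s)\}|]\,ds$, where $F_s$ is the distribution function of $X(s)$. Condition (D1) holds because the integrand is Lipschitz in $F_s$. If the $F_s$ are continuous, then $F_s\{x(s)\}\neq1/2$ for almost every $(x,s)$. For these pairs the normalized linearization error is bounded in $L^2$ and vanishes with probability tending to one. Integration over $s$ gives (D2), with

$$\psi(x,y)=\int_0^1\operatorname{sign}[1/2-F_s\{x(s)\}]\,\mathbb I\{y(s)\le x(s)\}\,ds.$$

For all these depths, Theorem 1 applies to the trimmed mean when $E\|X\|^2<\infty$. For rank trimming, the density of $D(X)$ remains an assumption.

### 6.2 Principal components and confidence regions

In $\mathcal H$, take $h(x)=(x,x\otimes x)$, with the Hilbert–Schmidt norm on the second component. This requires $E\|X\|^4<\infty$ in Theorem 1 and no additional assumption in Theorems 2–4. By the delta method, the trimmed mean and the trimmed covariance $\widehat{\mathfrak C}$ are jointly asymptotically normal whenever (1) holds.

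Let $\mathfrak C$ be the population trimmed covariance, with a complete eigensystem $(\ell_j,e_j)$, and put $\Delta_n=\sqrt n(\widehat{\mathfrak C}-\mathfrak C)$. If $\ell_k$ is positive and simple, and signs are matched, the standard perturbation expansion (Dauxois et al. 1982) gives

$$\sqrt n(\hat\ell_k-\ell_k)=\langle\Delta_ne_k,e_k\rangle+o_P(1),\qquad\sqrt n(\hat e_k-e_k)=\sum_{j\ne k}\frac{\langle\Delta_ne_k,e_j\rangle}{\ell_k-\ell_j}e_j+o_P(1).$$

So the trimmed principal components are also asymptotically normal.

The measures $a$ and $b$ need not be estimated, because the classical half-sample method applies. For even $n$, choose one member of each pair $(X_{2j-1},X_{2j})$ by a fair sign $\epsilon_j$, and compute $\hat\theta^*$ from the chosen half. That half is itself a random sample from $P$, so two uses of (1) give

$$\sqrt n(\hat\theta^*-\hat\theta)=n^{-1/2}\sum_{j\le n/2}\epsilon_j\{I(X_{2j-1})-I(X_{2j})\}+o_P(1).$$

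By the conditional multiplier central limit theorem (Van der Vaart and Wellner 1996, sec. 2.9), its distribution given the data converges in probability to the limit distribution of $\sqrt n(\hat\theta-\theta)$. If that limit is not a point mass, the half-sample quantiles of $\|\hat\theta^*-\hat\theta\|$ give asymptotically exact confidence balls.

## Appendix

The letter $C$ denotes a constant that may change from line to line.

### A counting lemma

We treat both kinds of trimming together. For the radii, put $D(x,\tau)=F(x,\tau)$ and $\hat D_i(\tau)=P_n\{B(X_i,\tau)\}$. For a depth, put $D(x,\tau)=D(x)+\tau$, $\hat D_i(\tau)=\hat D_i+\tau$ and $t=0$. Fix $(\alpha,t)$ and let

$$R(u,v)=\{x:D(x,t+v)\ge\alpha-u\},\qquad\mathbb Z_n(x)=\mathbb G_n\psi(x,\cdot).$$

The set $R(u,v)$ increases in both arguments, and $R(0,0)=R$.

Let $d^*$ be a separable pseudometric on $S$ with measurable balls. In this subsection, continuity refers to $d^*$. Let $\omega\ge1$ be continuous, with $P(\omega^2)<\infty$. We assume the following.

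**(A)** There are measures $a,b$ with $a(\omega)+b(\omega)<\infty$ such that, for every bounded Lipschitz $\varphi$,

$$\int_{R(u,v)}\varphi\omega\,dP-\int_R\varphi\omega\,dP=u\,a(\varphi\omega)+v\,b(\varphi\omega)+o(|u|+|v|).$$

**(B)** For each fixed $s$, put $t_n=t+s/\sqrt n$ and $W_i=\sqrt n\{\hat D_i(t_n)-D(X_i,t_n)\}$. Then $E(W_1^2\mid X_1)\le C$. Moreover, for $a$-almost every $z$ and every $\eta>0$ there are $\delta>0$ and $n_0$ such that, if $d^*(x,z)<\delta$ and $n\ge n_0$,

$$\Pr\{|W_1-\mathbb Z_n(z)|>\eta\mid X_1=x\}\le\eta,\qquad\|\psi(x,\cdot)-\psi(z,\cdot)\|_{L^2(P)}\le\eta.$$

**Lemma 1** *Assume (A), (B) and $P(R)>0$, and let $h$ be continuous with $\|h\|\le C\omega$. Then (1) holds for level trimming. If $P(R)=1-\beta$ and $b(1)>0$, it also holds for rank trimming.*

*Proof.* Let $f$ be continuous with $\|f\|\le\omega$, and define

$$M_n(f,s)=n^{-1/2}\sum_i\left[f(X_i)\mathbb I\{\hat D_i(t_n)\ge\alpha\}-P(f\mathbb I_R)\right].$$

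We first prove that, for fixed $s$,

$$M_n(f,s)=\mathbb G_n(f\mathbb I_R)+a(f\mathbb Z_n)+s\,b(f)+o_P(1).\tag{4}$$

Put $T_i=\sqrt n\{\alpha-D(X_i,t_n)\}$. Observation $i$ is retained exactly when $T_i\le W_i$. Hence $M_n(f,s)=\mathbb G_n(f\mathbb I_R)+U_n+V_n$, where

$$U_n=n^{-1/2}\sum_if(X_i)\left[\mathbb I\{T_i\le W_i\}-\mathbb I\{T_i\le0\}\right],$$

$$V_n=n^{-1/2}\sum_if(X_i)\left[\mathbb I\{T_i\le0\}-\mathbb I_R(X_i)\right].$$

*Step 1: a local law of large numbers.* For bounded Lipschitz $\chi\ge0$, let

$$L_n(\chi,u)=n^{-1/2}\sum_i(\chi\omega)(X_i)\left[\mathbb I\{T_i\le u\}-\mathbb I_R(X_i)\right].$$

The event $T_i\le u$ is the event $X_i\in R(u/\sqrt n,s/\sqrt n)$. By (A), the mean of $L_n(\chi,u)$ tends to $u\,a(\chi\omega)+s\,b(\chi\omega)$. Its variance is at most $C$ times the integral of $\omega^2$ over $R(\delta_n,\delta_n)\setminus R(-\delta_n,-\delta_n)$, where $\delta_n=(|u|+|s|)/\sqrt n$. That set has probability tending to zero, so the variance tends to zero. Since $L_n$ is monotone in $u$,

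$$L_n(\chi,u)=u\,a(\chi\omega)+s\,b(\chi\omega)+o_P(1),\quad\text{uniformly for bounded }u.\tag{5}$$

*Step 2: the groups.* Given balls with centers $z_j$ and radii $\delta_j$, $j\le J$, choose Lipschitz functions $0\le\zeta_j\le1$ that vanish outside the $j$th ball and equal one on the concentric ball of half the radius. Put

$$\chi_j=\zeta_j\prod_{l<j}(1-\zeta_l),\qquad\chi_0=1-\sum_{j\ge1}\chi_j,\qquad c_j=f(z_j)/\omega(z_j).$$

Then $0\le\chi_0\le1$, and $\chi_0$ vanishes on the smaller balls. If $\|f/\omega-c_j\|\le\eta$ on the $j$th ball for each $j$, then

$$\Big\|f-\sum_{j\ge1}c_j\chi_j\omega\Big\|\le(\eta+\chi_0)\omega.\tag{6}$$

By separability we can choose such balls with $b(\chi_0\omega)\le\eta$. The brackets in $V_n$ all have the same sign, so

$$\Big\|V_n-\sum_{j\ge1}c_jL_n(\chi_j,0)\Big\|\le|L_n(\eta+\chi_0,0)|.$$

By (5) and (6), letting $\eta\to0$, we get $V_n=s\,b(f)+o_P(1)$.

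*Step 3: distant observations.* A bounded function that is differentiable at the origin has increments from the origin of at most $C(|u|+|v|)$. So (A), with $\varphi=1$, gives

$$\sqrt n\,E[\omega(X_1)\mathbb I\{|T_1|\le u\}]\le Cu\qquad(u\ge1).\tag{7}$$

Let a bar denote clipping to $[-K,K]$, where $K\ge1$. Replacing $W_i$ by $\bar W_i$ in $U_n$ affects only terms with $K\le|T_i|\le|W_i|$. By the conditional Chebyshev inequality and (7), the expected norm of the change is at most

$$C\sqrt n\,E[\omega(X_1)T_1^{-2}\mathbb I\{|T_1|\ge K\}]\le C\sum_{l\ge0}\frac{2^{l+1}K}{(2^lK)^2}\le\frac CK.\tag{8}$$

After this replacement, only terms with $-K<T_i\le K$ remain.

*Step 4: nearby observations.* Choose new balls as in Step 2, centered at points where (B) holds and small enough for both (B) and (6). By the Lindelöf property, finitely many of them give $a(\chi_0\omega)\le\eta$. Replace $f$ by $\sum_{j\ge1}c_j\chi_j\omega$. By (A) and (6), the expected error has upper limit at most $2K\eta\{a(\omega)+1\}$.

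In the $j$th sum, now replace every $\bar W_i$ by the common value $Y_j=\bar{\mathbb Z}_n(z_j)$. An indicator can change in only two ways.

* We have $|W_i-\mathbb Z_n(z_j)|>\eta$ and $-K<T_i\le K$. By (A) and (B), the expected total contribution of these terms has upper limit at most $2K\eta\,a(\omega)$.
* We have $Y_j-\eta<T_i\le Y_j+\eta$. By (5), these terms contribute at most $2\eta\,a(\omega)+o_P(1)$ in total.

What is left is

$$\sum_{j\ge1}c_j\{L_n(\chi_j,Y_j)-L_n(\chi_j,0)\}=\sum_{j\ge1}c_jY_j\,a(\chi_j\omega)+o_P(1).$$

The uniformity in (5) is what permits the random arguments $Y_j$.

Since $\psi$ is bounded, $E\mathbb Z_n(x)^2\le C$. Where $\chi_j(x)>0$, (B) therefore gives $E|\mathbb Z_n(x)-Y_j|\le\eta+C/K$. With (6), this shows that the last sum is within $C(\eta+1/K)$ of $a(f\mathbb Z_n)$ in expected norm. Letting $n\to\infty$, then $\eta\to0$, then $K\to\infty$ proves (4).

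*Step 5: the estimators.* By Fubini's theorem, $a(f\mathbb Z_n)=\mathbb G_n\int f(x)\psi(x,\cdot)\,a(dx)$. For level trimming, apply (4) with $s=0$ to $f=h-\theta$ and to $f=1$, and divide.

For rank trimming, note that if $s_1\le s\le s_2$, then

$$\|M_n(f,s)-M_n(f,s_1)\|\le M_n(\omega,s_2)-M_n(\omega,s_1)=(s_2-s_1)b(\omega)+o_P(1).$$

Hence (4) is uniform for bounded $s$. The same bound shows that the weights given to ties at the cut-off do not matter.

Write the sample cut-off as $t+\hat s/\sqrt n$. Then $\hat s\le s$ if and only if $M_n(1,s)\ge0$. Since $b(1)>0$, (4) gives $\hat s=O_P(1)$ and $\sum_iw_i=(1-\beta)n+o_P(\sqrt n)$. Finally, apply (4) at $\hat s$ to $f=h-b(h)/b(1)$. Here $b(f)=0$, and division by $\sum_iw_i/n$ gives (1). ∎

### Proof of Theorem 1

Let $\varepsilon_n(x)$ be the expectation, given $X_1=x$, of the smaller of one and the absolute value of the error in (D2). Discard the null set where (D1) or (D2) fails. The map

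$$x\mapsto\big(h(x),\ \psi(x,\cdot),\ (\varepsilon_n(x))_n\big)$$

is measurable, with values in the product of a separable Hilbert space, $L^2(P)$, and the space of null sequences with the supremum norm. This product is separable. Let $d^*$ be the pseudometric induced by the sum of the three norms, and take $\omega=1+\|h\|$.

We have $\varepsilon_n(x)\le\varepsilon_n(z)+d^*(x,z)$ and

$$E\{|\mathbb Z_n(x)-\mathbb Z_n(z)|\mid X_1=x\}\le d^*(x,z)+Cn^{-1/2}.$$

By Markov's inequality, (B) holds at every $z$.

For bounded measurable $\varphi$, Lebesgue's differentiation theorem shows that $\alpha\mapsto\int_{\{D\ge\alpha\}}\varphi\omega\,dP$ has the finite derivative $-p(\alpha)E\{(\varphi\omega)(X)\mid D(X)=\alpha\}$ almost everywhere. On a separable pseudometric space, weak convergence of finite measures is determined by countably many bounded continuous functions. Outside a single null set of levels, it follows that

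$$|u|^{-1}\,\omega\,\mathbb I_{R(u,0)\triangle R}\,dP\to\omega\,da\quad\text{weakly as }u\to0.$$

Since $R(u,v)=R(u+v,0)$, this gives (A) with $b=a$, and Lemma 1 applies.

If $D(X)$ has a density, it falls with probability zero among the exceptional levels and those where $p=0$. So for almost every $\beta$, its $\beta$-quantile avoids both sets. At that level $P(R)=1-\beta$ and $b(1)=p(\alpha)>0$. ∎

### Proof of Theorem 2

Take $d^*=d$ and $\omega=1$. Choose a ball of probability greater than $1-\alpha/2$. It meets every ball of probability at least $\alpha/2$. With probability tending to one, it also meets every ball of empirical probability at least $\alpha$. Thus the sets $R(u,v)$ for small $(u,v)$, and the observations with $\hat r_i\le t+1$, all lie in one fixed ball. The sample cut-off tends to $t$ by Step 5, so we may modify $h$ outside that ball and assume it bounded.

*Condition (A).* Take nested countable Borel partitions $\mathcal P_m$ of $S$, with $\mathcal P_0=\{S\}$ and cells of diameter at most $2^{-m}$ for $m\ge1$. Pick a point $x_E$ in each cell $E$. The function

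$$G_E(\alpha,t)=P\{X\in E,\ F(X,t)\ge\alpha\}$$

is monotone in each variable. Such a function is totally differentiable almost everywhere (Chabrillac and Crouzeix 1987). Put $a_E=-\partial_\alpha G_E$ and $b_E=\partial_tG_E$.

A convergent series of non-decreasing functions can be differentiated term by term almost everywhere, by a theorem of Fubini. Hence, at almost every $(\alpha,t)$, all the $G_E$ are differentiable, and each $a_E$ and $b_E$ is the sum of the corresponding values over the subcells of $E$. Fix such a point.

The numbers $a_E$ define a finite measure on nested sequences of cells $E_1\supset E_2\supset\cdots$. Along each sequence, $x_{E_m}$ converges to a point within $2^{-m}$ of $x_{E_m}$. Let $a$ be the image of the measure under this limit, and define $b$ in the same way.

Let $|\varphi|\le1$ have Lipschitz constant at most one. Approximate it by $\varphi^*=\sum\varphi(x_E)\mathbb I_E$, summed over finitely many cells of $\mathcal P_m$, and let $E^*$ be the union of the other cells. Then $|\varphi-\varphi^*|\le2^{-m}+\mathbb I_{E^*}$. With $\delta=|u|+|v|$, the set $R(u,v)\triangle R$ lies in $R(\delta,\delta)\setminus R(-\delta,-\delta)$. So replacing $\varphi$ by $\varphi^*$ changes the left side of (A) by at most

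$$2\delta\{2^{-m}(a_S+b_S)+a_{E^*}+b_{E^*}\}+o(\delta).$$

The expression in braces can be made arbitrarily small. It also bounds the differences between $a(\varphi)$, $b(\varphi)$ and the partial derivatives for $\varphi^*$. This proves (A) and (3). Test functions that vanish on the fixed ball show that $a$ and $b$ have bounded support.

*Condition (B).* The second moment bound is immediate. Also,

$$E[\{W_1-\mathbb Z_n(z)\}^2\mid X_1=x]\le P\{|d(X,z)-t|\le d(x,z)+|t_n-t|\}+C/n,$$

and the probability on the right also bounds $\|\psi(x,\cdot)-\psi(z,\cdot)\|_{L^2(P)}^2$. So (B) holds at each $z$ with $P\{d(X,z)=t\}=0$. By the construction of $a$, for every $m\ge1$,

$$\int P\{d(X,z)=t\}\,a(dz)\le\sum_{E\in\mathcal P_m}a_E\,P\{|d(X,x_E)-t|\le2^{-m}\}.$$

Since $\int_0^1a_E\,d\alpha\le P(E)$, the integral of the right side over $\alpha$ is at most $\Pr\{|d(X_1,X_2)-t|\le2^{1-m}\}$. This tends to zero for all but countably many $t$. By Fatou's lemma, the left side vanishes at almost every $(\alpha,t)$.

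Lemma 1 now gives (a). For almost every $\alpha$, conditions (A) and (B) hold at almost every $t$, and $b(1)$ is the derivative of the distribution function of $r_\alpha(X)$. Part (b) follows as in the last paragraph of the preceding proof. ∎

### Proof of Theorem 3

The function $r_\alpha$ is Lipschitz with constant one. Let $\partial_k$ denote differentiation in the direction $\phi_k$. Since $Z_k$ has a conditional density, $\partial_kr_\alpha(X)$ exists almost surely for each $k$ and $\alpha$.

By Fubini's theorem, for $P$-almost every $x=\mu+\sum_k\lambda_k^{1/2}z_k\phi_k$, all these derivatives exist at almost every $\alpha$. Fix such an $x$, and suppose that

$$A_x=\{\alpha:\partial_kr_\alpha(x)=0\text{ for all }k\}$$

has positive Lebesgue measure. We show that $\sum_kz_k^2<\infty$.

Let $\Delta=\|X-x\|$. A line meets a sphere in at most two points, so $\Delta$ has a continuous distribution. Because $r_\alpha$ is a quantile,

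$$\int_0^1\chi\{r_\alpha(x+s\phi_k)\}\,d\alpha=E\chi(\|X-x-s\phi_k\|)$$

for every $\chi$ with a continuous, compactly supported derivative $\varphi$. Differentiation at $s=0$, by dominated convergence, gives

$$\int_0^1\varphi\{r_\alpha(x)\}\,\partial_kr_\alpha(x)\,d\alpha=E\left\{\frac{\varphi(\Delta)}{\Delta}\langle x-X,\phi_k\rangle\right\}.\tag{9}$$

This is the weak differentiation of a rearrangement, as in Mossino and Temam (1981). Both sides are integrals of $\varphi$ against finite signed measures, so (9) extends to all bounded Borel $\varphi$.

Take $\varphi(\tau)=\mathbb I\{F(x,\tau)\in A_x,\ \tau\ge\delta\}$. Since $F\{x,r_\alpha(x)\}=\alpha$, the left side of (9) is zero. The variable $V=\varphi(\Delta)/\Delta$ is bounded. It has positive mean for small $\delta$, because $F(x,\Delta)$ is uniform. Now (9) says that $z_kE(V)=E(VZ_k)$ for all $k$, and Bessel's inequality gives

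$$\sum_kz_k^2\le E(V^2)/\{E(V)\}^2<\infty.$$

By hypothesis, such points $x$ form a null set. Therefore, for almost every $\alpha$, almost surely some $\partial_kr_\alpha(X)$ is nonzero.

Fix such an $\alpha$ and a Lebesgue null set $N$. The derivative of a Lipschitz function on the line vanishes almost everywhere on the preimage of $N$. Conditioning on the other scores gives $P\{r_\alpha(X)\in N,\ \partial_kr_\alpha(X)\ne0\}=0$ for each $k$. Summing over $k$ gives $P\{r_\alpha(X)\in N\}=0$. ∎

### Proof of Theorem 4

Assume $\mu=0$ and, as before, that $h$ is bounded. Write $x=(v,y)$ with $v\in\mathbb R^3$. Let $q_k$ be the density of $\xi_k$, and $q$ that of $\xi=(\xi_1,\xi_2,\xi_3)$. All spheres have probability zero, so (B) holds. We verify (A), restricting $\tau$ to an arbitrary interval $(0,T]$.

*Bounds on $F$.* We have $F(x,\tau)=E\,\Gamma(v,\tau^2-\|Y-y\|^2)$, where $\Gamma(v,\sigma)=\Pr(|\xi-v|^2\le\sigma)$. For $\sigma>0$, with integrals over the unit sphere of $\mathbb R^3$,

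$$\partial_\sigma\Gamma=\frac{\sqrt\sigma}2\int q(v+\sqrt\sigma e)\,de,\qquad\nabla_v\Gamma=\sigma\int q(v+\sqrt\sigma e)\,e\,de.$$

Both tend to zero as $\sigma\downarrow0$, so $\Gamma$ is continuously differentiable everywhere. Hence $F$ is continuously differentiable in $(v,\tau)$, with $0\le\partial_\tau F\le C$, and $\partial_\tau F>0$ wherever $F>0$.

Let $L=\{\tau^2-(\xi_2-v_2)^2-(\xi_3-v_3)^2-\|Y-y\|^2\}_+^{1/2}$. Then $F=E\int_{v_1-L}^{v_1+L}q_1$, so for $v_1\ge0$,

$$-\partial_{v_1}F=E\{q_1(|v_1-L|)-q_1(v_1+L)\},$$

and the integrand is non-negative.

On the set $\{F\ge\alpha/2\}$ we have $|v|\le M$ for some $M$. There we also have $\Pr(L\ge l)\ge\alpha/4$, where $l=\alpha/\{8q_1(0)\}$. When $L\ge l$, the integrand is at least

$$q_1\{\max(v_1,L)\}-q_1(v_1+L)\ge\min(v_1,l)\min_{[l,M+T]}|q_1'|,$$

which is at least a positive constant times $v_1$. The same argument applies to each coordinate and sign. So $F$ is non-increasing along rays in $v$, and for some $c_0>0$,

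$$-v\cdot\nabla_vF\ge2c_0|v|^2\quad\text{on }\{F\ge\alpha/2\}.\tag{10}$$

*Condition (A).* For a unit vector $e$ and $\alpha'\ge\alpha/2$, let $\rho=\rho(e,y,\alpha',\tau)$ be the largest $s\ge0$ with $F\{(se,y),\tau\}\ge\alpha'$, or zero if there is none. Suppose that $\rho_1>\rho_2$ correspond to $(\alpha_1,\tau_1)$ and $(\alpha_2,\tau_2)$. By (10),

$$\alpha_1+c_0(\rho_1^2-\rho_2^2)\le F\{(\rho_2e,y),\tau_1\}\le\alpha_2+C|\tau_1-\tau_2|.$$

Thus $\rho^2$ is bounded and Lipschitz in $(\alpha',\tau)$, uniformly in $(e,y)$. In polar coordinates,

$$\int_{\{F(\cdot,\tau)\ge\alpha'\}}\varphi\,dP=E\int\left\{\int_0^{\rho(e,Y,\alpha',\tau)}\varphi(se,Y)\,q(se)\,s^2\,ds\right\}de.\tag{11}$$

The inner integral is uniformly Lipschitz in $(\alpha',\tau)$. If $\rho=0$ at $(\alpha,t)$, its increment over a distance $\delta$ is $O(\delta^{3/2})$, so its derivative is zero. If $\rho>0$, it is differentiable by the implicit function theorem, with $\partial_{\alpha'}\rho<0<\partial_\tau\rho$.

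Dominated convergence now gives (A). The measures $a$ and $b$ are the images, under $(e,y)\mapsto(\rho e,y)$, of the measures with densities $q(\rho e)\rho^2|\partial_{\alpha'}\rho|$ and $q(\rho e)\rho^2\partial_\tau\rho$ on $\{\rho>0\}$. In particular, $b(1)>0$ whenever $P(R)>0$. By (11), $r_\alpha(X)$ has a continuous distribution, so each $\beta$ has a cut-off with $P(R)=1-\beta$. Lemma 1 proves the first claim.

*Soft rejection.* The weights are $w_i=\int\mathbb I\{\operatorname{rank}(\hat r_i)<nu\}\,\gamma(du)$, and their sum is $n\int u\,\gamma(du)+O(1)$. Let $R_u=\{r_\alpha\le t_u\}$ have probability $u$, and put

$$N_n(u)=n^{-1/2}\sum_ih(X_i)\left[\mathbb I\{\operatorname{rank}(\hat r_i)<nu\}-\mathbb I_{R_u}(X_i)\right].$$

By the first claim, $N_n(u)-\mathbb G_n(uI_u-h\mathbb I_{R_u})\to0$ in probability for each $u$. The functions $uI_u-h\mathbb I_{R_u}$ are uniformly bounded for $u\le1-\beta$, by the Lipschitz bound on (11). To integrate against $\gamma$, it is therefore enough that the $\|N_n(u)\|$ be uniformly integrable over $n$ and $u$.

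Let $m$ count the indices with $\mathbb I\{\hat r_i\le t_u\}\neq\mathbb I_{R_u}(X_i)$. The sets retained by rank and by level are nested, so

$$\|N_n(u)\|\le C\{(2m+1)/\sqrt n+|\mathbb G_n\mathbb I_{R_u}|\}.$$

The constant in (7) is uniform in $u\le1-\beta$, again by (11). By (8), $m/\sqrt n$ is at most $n^{-1/2}\#\{i:|T_i|\le K\}$ plus a non-negative term of mean at most $C/K$. For each $K$, the first term is bounded in $L^2$ by (7). This proves uniform integrability. ∎

### Proof of Proposition 1

(a) The sign of $\xi$ defines two clusters, of diameter less than one and at distance at least two. With probability tending to one, one cluster contains more than half of the sample. Its radii are then less than one, and the other radii are at least two.

The interdistances are almost surely distinct, so $\beta n+O(1)$ observations are cut. With probability tending to one, all of them come from the smaller cluster. When the positive cluster is the larger,

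$$\langle\hat\theta,\phi_1\rangle\ge\frac{1/2-(1/2-\beta)(1+\beta)}{1-\beta}+o_P(1),$$

and the constant exceeds $\beta/2$. By symmetry, the events $\langle\hat\theta,\phi_1\rangle>\beta/2$ and $\langle\hat\theta,\phi_1\rangle<-\beta/2$ each have limiting probability $1/2$.

(b) Let $F_n$ be the empirical distribution function, and fix a small $\eta>0$. By Donsker's theorem and the full support of the Brownian bridge, the event

$$\sup_{0\le u\le1}\left|\sqrt n\{F_n(u)-u\}-u(u-1)\right|<\eta$$

has probability bounded away from zero for large $n$. On this event, an interval $[x-\tau,x+\tau]\subset[0,1]$ has empirical probability within $2\eta/\sqrt n$ of $2\tau\{1+(2x-1)/\sqrt n\}$. So for large $n$,

$$\left|\sqrt n(\hat r_i-\alpha/2)+\alpha(X_i-1/2)\right|\le2\eta\quad\text{if }X_i\in[\alpha/2+\eta,\,1-\alpha/2-\eta].$$

Observations farther than $\eta$ from $[\alpha/2,1-\alpha/2]$ have radii of at least $(\alpha+\eta)/2$.

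Thus, apart from a proportion $O(\eta)$, the retained observations are those in $[\beta-\alpha/2,\,1-\alpha/2]$. Their mean is $(1+\beta-\alpha)/2+O(\eta)$. By reflection, the mean is $(1-\beta+\alpha)/2+O(\eta)$ on another event of probability bounded away from zero. For small $\eta$ these two values are separated. ∎

### Proof of Theorem 5

All constants in this proof are absolute. Let $M=\int p^2$. Then $M\ge1$, because $0\le D\le1$. If $X'$ is an independent copy of $X$, the difference $\Delta=D(X)-D(X')$ has a density bounded by $M$, so

$$E\big(Le^{-L|\Delta|}\big)\le2M\qquad(L>0).\tag{12}$$

Define $\iota_w(u)=\mathbb I\{u\le w\}-\mathbb I\{u\le0\}$ and $\kappa_w(u)=w\,\mathbb I\{|u|\le1/2\}$. Both functions have integral $w$. With $T(x)=\sqrt n\{\alpha-D(x)\}$,

$$\mathcal R_n(\alpha)=\sqrt n\int h(x)\,\iota_{\mathbb Z_n(x)}\{T(x)\}\,P_n(dx)-\sqrt n\int h(x)\,\kappa_{\mathbb Z_n(x)}\{T(x)\}\,P(dx).$$

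Expand the squared norm, integrate over $\alpha$, and take expectations. The diagonal terms of the double sum contribute $O(n^{-1/2})$. Up to sign and a factor $1$ or $1-1/n$, each of the four remaining terms is

$$\sqrt n\iint\langle h(x),h(x')\rangle\,E\,K\big[\sqrt n\{D(x)-D(x')\},\mathbb Z_n(x),\mathbb Z_n(x')\big]\,P(dx)P(dx').$$

Here $K(v,w,w')=\int f_w(u)f'_{w'}(u+v)\,du$, where each of $f$ and $f'$ is $\iota$ or $\kappa$. In the expectation, at most two sample points are held fixed. The function $K$ vanishes when $|v|>1+|w|+|w'|$, and its partial derivatives in $w$ and $w'$ are bounded by $1+|w|+|w'|$.

Up to $O(n^{-1/2})$, the pair $\{\mathbb Z_n(x),\mathbb Z_n(x')\}$ is a normalized sum of bounded independent vectors. For identically distributed centered vectors in $\mathbb R^m$ of norm at most $A$, such a sum can be coupled with a Gaussian vector of the same covariance to within $5\sqrt mA(1+\log n)/\sqrt n$ in $L^2$ (Zhai 2018). Call the Gaussian vector $(G,G')$. Its distribution depends on $(x,x')$ but not on $n$.

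Both vectors have uniformly sub-Gaussian tails. By the Cauchy–Schwarz inequality, substituting $(G,G')$ changes $E\,K(v,\cdot,\cdot)$ by at most $Cn^{-1/4}e^{-|v|}$. With (12), we obtain

$$\int E\|\mathcal R_n(\alpha)\|^2d\alpha=E\left\{\langle h(X),h(X')\rangle\sqrt n\,k_{X,X'}(\sqrt n\Delta)\right\}+O(Mn^{-1/4}),\tag{13}$$

where

$$k_{x,x'}(v)=E\int(\iota_G-\kappa_G)(u)\,(\iota_{G'}-\kappa_{G'})(u+v)\,du.$$

Write $k$ for $k_{x,x'}$. The function $\iota_w-\kappa_w$ has supremum and total variation at most $C(1+|w|)$, and it vanishes for $|u|>|w|+1/2$. Hence $k$ is Lipschitz, with $|k(v)|+|k'(v)|\le Ce^{-|v|}$ almost everywhere. Also $\int k=0$, because $\iota_w-\kappa_w$ has integral zero. Finally $k$ is even, because $(G,G')$ is symmetric and $(\iota_{-w}-\kappa_{-w})(-u)=-(\iota_w-\kappa_w)(u)$ almost everywhere.

It follows that $\int_0^\infty k=0$, and therefore

$$\left|\int_0^vk\right|\le Cve^{-v}\qquad(v\ge0).\tag{14}$$

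The derivative of $y\mapsto y^{-1/2}k(\sqrt y\Delta)$ is at most $Cy^{-3/2}$ in absolute value. So, with $L=\sqrt{N+1}$,

$$\sum_{n=1}^Nn^{-1/2}k(\sqrt n\Delta)=2\int_0^Lk(s\Delta)\,ds+O(1).$$

By (14), the right side is at most $C(1+Le^{-L|\Delta|})$ in absolute value. Divide (13) by $n$, sum over $n\le N$, and use (12). The result is at most $CM$ for every $N$. ∎
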